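\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{property}{Property}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\K}{\mathcal{K}}
\newcommand{\NK}{\mathcal{N}_{\mathcal{K}}}
\newcommand{\TK}{\mathcal{T}_{\mathcal{K}}}
\newcommand{\SK}{\mathcal{S}_{\rm KKT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\oy}{\overline{y}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\ol}{\overline{\lambda}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\ri}{{\rm ri}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

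\title{The limits of strong calmness at noncritical multipliers\\
for a class of conic programs without cone reducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a program over a $C^2$-cone reducible set, a noncritical multiplier gives strong calmness of the KKT solution mapping whenever the multiplier set meets the relative interior of the normal cone. We determine how far this implication extends to closed convex sets whose reduction map satisfies only Robinson's constraint qualification, a class that includes all strictly feasible linear matrix inequalities. At a given point and normal vector, it holds for all programs if and only if the sigma term, restricted to the lineality space of the tangent cone, is continuous in the multiplier there. The same hypotheses always give a H\"older estimate of order $1/2$, and at every discontinuity this order is attained by a program in two variables that satisfies the second-order sufficient condition. We then show that the implication holds throughout the doubly nonnegative cone of order $n$ exactly when $n\le5$, and throughout a sparse positive semidefinite cone exactly when the sparsity pattern is a block graph. For all other cones in these two families it fails with a linear objective and an affine constraint map.
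\end{abstract}

\section{Introduction}\label{sec1}

Let $\mathbb{X}$ and $\mathbb{Y}$ be Euclidean spaces, let $\K\subseteq\mathbb{Y}$ be a nonempty closed convex set, and let $f\!:\mathbb{X}\to\R$ and $g\!:\mathbb{X}\to\mathbb{Y}$ be of class $C^2$. With each parameter $p=(a,b)\in\mathbb{X}\times\mathbb{Y}$ we associate the program
\begin{equation}\label{prob}
 \min_{x\in\mathbb{X}}\big\{f(x)-\ip{a}{x}:\ g(x)-b\in\K\big\}.
\end{equation}
In terms of the Lagrangian $L(x,\lambda):=f(x)+\ip{\lambda}{g(x)}$, its set of KKT points is
\[
 \SK(p):=\big\{(x,\lambda)\ |\ \nabla_xL(x,\lambda)=a,\ \lambda\in\NK(g(x)-b)\big\}.
\]
Given $(\ox,\ol)\in\SK(0)$, we write $\oy:=g(\ox)$ and denote the multiplier set by $\Lambda:=\{\lambda\ |\ (\ox,\lambda)\in\SK(0)\}$. We study the following property, under the name given to it by Liu and Pan \cite{LP}. It is called semi-isolated calmness in \cite{MS}.

\begin{definition}
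The mapping $\SK$ is strongly calm at $(\ox,\ol)$ if there are $\varepsilon,\kappa>0$ such that
\[
 \|x-\ox\|+\dist(\lambda,\Lambda)\le\kappa\|p\|
\]
whenever $\|p\|\le\varepsilon$ and $(x,\lambda)\in\SK(p)\cap\mathbb{B}_\varepsilon((\ox,\ol))$.
\end{definition}

Strong calmness is equivalent to the local error bound used in the rate analysis of stabilized SQP and augmented Lagrangian methods \cite[Theorem 3.1]{LP}. It forces $\ol$ to be \emph{noncritical}, meaning that $\xi=0$ is the only solution of
\begin{equation}\label{crit}
 0\in\nabla^2_{xx}L(\ox,\ol)\xi+\nabla g(\ox)\,D\NK(\oy|\ol)\big(g'(\ox)\xi\big).
\end{equation}
For nonlinear programs, strong calmness follows from second-order sufficiency \cite{HG} and is equivalent to noncriticality \cite{IS}. Following work on semidefinite programs \cite{CST,ZZ}, Liu and Pan \cite[Theorem 4.1]{LP} derived it from noncriticality for $C^2$-cone reducible $\K$, assuming
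\begin{equation}\label{RI}
 \Lambda\cap\ri\NK(\oy)\ne\emptyset\tag{RI}
\end{equation}
together with a sign condition and a constraint qualification. Mordukhovich and Sarabi \cite[Section 5]{MS} showed that the last two assumptions can be dropped. As stressed in \cite[Remark 4.1]{LP}, condition \eqref{RI} allows $\ol$ itself to lie on the relative boundary of the normal cone. The assumption left to examine is cone reducibility, so we ask which other sets have the next property.

\begin{property}\label{P}
{\bf (at a pair $(\oy,\ol)$ with $\ol\in\NK(\oy)$)} For all $\mathbb{X},f,g$ and $\ox$ such that $g(\ox)=\oy$, $(\ox,\ol)\in\SK(0)$, \eqref{RI} holds and $\ol$ is noncritical, $\SK$ is strongly calm at $(\ox,\ol)$.
\end{property}

We answer this for \emph{$C^2$-cone representable} sets, which are defined by replacing the surjectivity requirement of cone reducibility with Robinson's constraint qualification. In Section \ref{sec3} we show that such a set has Property \ref{P} if and only if its sigma term is continuous at $\ol$, in the sense of Definition \ref{def-cont}. Noncriticality and \eqref{RI} always bound the error by $O(\|p\|^{1/2})$, and at each discontinuity we construct a program that attains this order. Even second-order sufficiency at every multiplier improves the bound, over this class of sets, only to $o(\|p\|^{1/2})$. In Section \ref{sec4} we decide when Property \ref{P} holds at all pairs $(\oy,\ol)$ for concrete sets:
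\begin{itemize}
\item It holds for representable sets in dimension at most three and for strictly feasible linear matrix inequalities of order at most three. It fails for an inequality of order four in four variables.
\item It holds for the cone of positive semidefinite matrices with a given sparsity pattern if and only if the pattern is a block graph. Thus it holds for tridiagonal and arrow matrices, and fails for pentadiagonal matrices of order at least four.
\item It holds for the doubly nonnegative cone of order $n$ if and only if $n\le5$.
\end{itemize}

Noncritical multipliers without strong calmness appear in \cite[Example 5.8]{MS} and \cite[Example 6.2]{Joint}. Those examples concern the semidefinite cone and therefore violate \eqref{RI}. Beyond cone reducibility, isolated calmness under parabolic regularity, where the multiplier is unique, was studied in \cite{MMS}. The closest antecedent of our continuity condition is the semi-stability of second subderivatives, which Hang and Sarabi \cite{HS} use as a sufficient hypothesis alongside second-order sufficiency. We know of no earlier necessity result, matching lower bound or classification of this kind, although we were unable to consult the preprint \cite{Meh}. A representable constraint can also be rewritten over a reducible set, for instance by splitting the doubly nonnegative cone into two cones as in \cite{CLST}. That changes both the multipliers and the perturbations, and our examples show that second-order sufficiency at $\ol$ need not pass to all the multipliers into which $\ol$ splits.

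\medskip

We write $\mathbb{B}_\varepsilon(z)$ for a closed ball, $\Pi_\Omega$ for the projection onto $\Omega$, $D^\circ$ for the polar of a cone $D$, and $\nabla g(x)$ for the adjoint of $g'(x)$. The tangent and normal cones to $\K$ are $\TK$ and $\NK$. The relation $\eta\in D\NK(\oy|\lambda)(w)$ means that $\lambda+t_k\eta^k\in\NK(\oy+t_kw^k)$ for some $t_k\downarrow0$ and $(w^k,\eta^k)\to(w,\eta)$. The space $\mathbb{S}^n$ of symmetric matrices carries the trace inner product. On it, $\succeq$ is the semidefinite order, $\ge$ the entrywise order, $\circ$ the entrywise product and $\dagger$ the pseudoinverse.

\section{Preliminaries}\label{sec2}

\begin{definition}\label{def-rep}
A closed convex set $\K$ is $C^2$-cone representable at $\oy\in\K$ if there are an open neighborhood $\mathcal{Y}$ of $\oy$, a closed convex cone $D$ in a Euclidean space $\mathbb{Z}$ and a $C^2$ map $\Xi\!:\mathcal{Y}\to\mathbb{Z}$ such that
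\[
 \Xi(\oy)=0,\qquad \K\cap\mathcal{Y}=\Xi^{-1}(D),\qquad D^\circ\cap\ker\nabla\Xi(\oy)=\{0\}.
\]
\end{definition}

The last condition is Robinson's constraint qualification. Cone reducibility \cite[Definition 3.135]{BS} requires instead that $\Xi'(\oy)$ be onto. The indicator of a representable set is a decomposable function in the sense of Shapiro \cite{Sh}.

For example, let $\oY\succeq0$, and let the columns of $P_0$ and $P_1$ be orthonormal bases of its kernel and range. Near $\oY$, one has $Y\succeq0$ if and only if the Schur complement
\[
 \Xi_0(Y):=P_0^\top YP_0-P_0^\top YP_1(P_1^\top YP_1)^{-1}P_1^\top YP_0
\]
is positive semidefinite, and
\begin{equation}\label{schur}
 \Xi_0'(\oY)W=P_0^\top WP_0,\qquad \Xi_0''(\oY)(W,W)=-2P_0^\top W\oY^\dagger WP_0.
\end{equation}
Hence $\{y\ |\ \mathcal{A}(y)\succeq0\}$ is representable at each of its points if $\mathcal{A}$ is affine and $\mathcal{A}(y^0)\succ0$ for some $y^0$. Indeed, the derivative of $\Xi_0\circ\mathcal{A}$ maps $y^0-\oy$ to a positive definite matrix.

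\medskip

\emph{From now on $\K$ is assumed to be $C^2$-cone representable at $\oy$.} We put
\[
 B:=\Xi'(\oy),\qquad N:=\NK(\oy),\qquad U:={\rm span}\,N,\qquad V:=U^\perp,
\]
so that $V$ is the lineality space of $\TK(\oy)$. For $\mu\in\mathbb{Z}$, let $Q_\mu$ be the Hessian of $\ip{\mu}{\Xi(\cdot)}$ at $\oy$, and let $q_\mu(w):=\ip{w}{Q_\mu w}$. The constraint qualification provides $c>0$ such that, for $y$ near $\oy$,
\begin{gather}
 \NK(y)=\nabla\Xi(y)\mathcal{N}_D(\Xi(y)),\qquad \dist(y,\K)\le c\,\dist(\Xi(y),D),\label{chain}\\
 \|\mu\|\le c\|\nabla\Xi(y)\mu\|\quad\forall\mu\in D^\circ.\label{mubound}
\end{gather}
For \eqref{chain} see \cite[Theorem 6.14]{RW} and \cite[Theorem 2.87]{BS}, while \eqref{mubound} follows by compactness of the unit sphere. In particular $N=B^*D^\circ$ and $V=\{w\ |\ \pm Bw\in D\}$. For $\lambda\in N$, the set
\[
 P(\lambda):=\{\mu\in D^\circ\ |\ B^*\mu=\lambda\}
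\]
is nonempty and compact, and its elements have norm at most $c\|\lambda\|$. Comparing $\nabla\Xi(y)\mu$ with $B^*\mu$ and enlarging $c$, we also get
\begin{equation}\label{calmN}
 \dist(\lambda,N)\le c\|\lambda\|\|y-\oy\|\quad\text{for $y$ near $\oy$ and }\lambda\in\NK(y).
\end{equation}

Let $\TK^2(\oy,w):=\{r\ |\ \dist(\oy+tw+\frac12t^2r,\K)=o(t^2)\text{ as }t\downarrow0\}$ be the second-order tangent set. The next definition does not depend on the representation of $\K$.

\begin{definition}\label{def-cont}
For $\lambda\in N$ and $w\in V$, the sigma term is
\[
 \Upsilon_\lambda(w):=\inf\big\{-\ip{\lambda}{r}\ |\ r\in\TK^2(\oy,w)\big\}.
\]
It is called continuous at $\ol\in N$ if, for every $w\in V$, one has $\Upsilon_\lambda(w)\to\Upsilon_{\ol}(w)$ as $\lambda\to\ol$ in $N$.
\end{definition}

\begin{lemma}\label{lem-sigma}
For $w\in V$ and $\lambda\in N$, one has $\Upsilon_\lambda(w)=\max_{\mu\in P(\lambda)}q_\mu(w)$. As a function of $\lambda\in N$, this quantity is nonnegative, positively homogeneous, concave and upper semicontinuous.
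\end{lemma}
\begin{proof}
Since $D+tBw=D$, Taylor expansion and \eqref{chain} give
\[
 \TK^2(\oy,w)=\{r\ |\ Br+\Xi''(\oy)(w,w)\in D\}.
\]
The constraint qualification means that $B\mathbb{Y}-D=\mathbb{Z}$. So this set is nonempty, and the formula is strong duality for a linear conic program. For $r$ in this set, $\ip{\lambda}{r}\le0$ because $\lambda\in N$ and $\ip{\lambda}{w}=0$. The other properties hold for any infimum of linear functions.
\end{proof}

If $\K$ is cone reducible at $\oy$, then $B^*$ can be taken injective, and $\Upsilon_\lambda(w)$ is linear in $\lambda$. In general it is only concave. The following estimate relates it to normals at nearby points.

\begin{lemma}\label{lem-seq}
Let $t_k\downarrow0$, $w^k\to w$, $\lambda^k\to\lambda$ and $\lambda^k\in\NK(\oy+t_kw^k)$. Then $w\in\TK(\oy)\cap\lambda^\perp$, and along a subsequence there are $\nu^k\in N$ and $\mu\in P(\lambda)$ with
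\begin{equation}\label{expand}
 \lambda^k=\nu^k+t_kQ_\mu w+o(t_k).
\end{equation}
If $w\in V$, then in addition every bounded sequence $\widehat\lambda^k\in N$ satisfies
\begin{equation}\label{key}
 \Upsilon_{\widehat\lambda^k}(w)\le q_\mu(w)+\frac{2}{t_k}\ip{\nu^k-\widehat\lambda^k}{w^k}+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Put $y^k:=\oy+t_kw^k\in\K$; clearly $w\in\TK(\oy)$. By \eqref{chain} and \eqref{mubound}, $\lambda^k=\nabla\Xi(y^k)\mu^k$ for a bounded sequence $\mu^k\in D^\circ$ with $\ip{\mu^k}{\Xi(y^k)}=0$. Pass to a subsequence with $\mu^k\to\mu$ and set $\nu^k:=B^*\mu^k$. Then $\mu\in P(\lambda)$ and \eqref{expand} holds. Moreover,
\[
 0=\ip{\mu^k}{\Xi(y^k)}=t_k\ip{\nu^k}{w^k}+\tfrac12t_k^2q_\mu(w)+o(t_k^2),
\]
whence $\ip{\lambda}{w}=0$. If $w\in V$, choose $\widehat\mu^k\in P(\widehat\lambda^k)$ attaining the maximum in Lemma \ref{lem-sigma}. This sequence is bounded, so
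\[
 0\ge\ip{\widehat\mu^k}{\Xi(y^k)}=t_k\ip{\widehat\lambda^k}{w^k}+\tfrac12t_k^2\Upsilon_{\widehat\lambda^k}(w)+o(t_k^2).
\]
Subtracting the two displays gives \eqref{key}.
\end{proof}

The next lemma is a special case of known formulas for the graphical derivative of a normal cone mapping; see \cite{GM}. A direct proof is given in the Appendix.

\begin{lemma}\label{lem-DN}
Let $\lambda\in N$ and $w\in V$.
\begin{itemize}
\item[(a)] Every $\eta\in D\NK(\oy|\lambda)(w)$ satisfies $\ip{\eta}{w}=\Upsilon_\lambda(w)$.
\item[(b)] If $\mu\in P(\lambda)$ and $q_\mu(w)=\Upsilon_\lambda(w)$, then $Q_\mu w+N+\R\lambda\subseteq D\NK(\oy|\lambda)(w)$.
\end{itemize}
\end{lemma}

We end the section with the consequences of \eqref{RI}. Parts (b) and (c) below follow the arguments of \cite[Lemma 4.1 and Proposition 2.2]{LP}. Write $A:=g'(\ox)$ and $H:=\nabla^2_{xx}L(\ox,\ol)$, so that $\Lambda=N\cap(\ol+\ker A^*)$.

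\begin{lemma}\label{lem-RI}
Let $(\ox,\ol)\in\SK(0)$ and assume \eqref{RI}.
\begin{itemize}
\item[(a)] $A\xi\in\TK(\oy)\cap\ol^\perp$ if and only if $A\xi\in V$.
\item[(b)] $A^*U=A^*(N+\R\ol)$.
\item[(c)] $\dist(\lambda,\Lambda)=O(\|x-\ox\|+\|p\|)$ for small $p$ and $(x,\lambda)\in\SK(p)$ near $(\ox,\ol)$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\lambda^0\in\Lambda\cap\ri N$ and note that $A^*\lambda^0=A^*\ol$. If $A\xi\in\TK(\oy)\cap\ol^\perp$, then $\ip{\cdot}{A\xi}$ is nonpositive on $N$ and vanishes at $\lambda^0$, so it vanishes on $N$. The converse in (a) is clear. Part (b) follows from $U=N+\R\lambda^0$.

For (c), we have $\|A^*(\lambda-\ol)\|=\|\nabla_xL(\ox,\lambda)\|=O(\|x-\ox\|+\|a\|)$, and \eqref{calmN} gives $\dist(\lambda,N)=O(\|x-\ox\|+\|b\|)$. If an affine subspace meets the relative interior of a closed convex set, then on bounded sets the distance to their intersection is at most a constant times the sum of the distances to each \cite[Corollary 3]{BBL}. Apply this to $\ol+\ker A^*$ and $N$.
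\end{proof}

By part (a), under \eqref{RI} the second-order sufficient condition at $\ol$ reads
\begin{equation}\label{SOSC}
 \ip{\xi}{H\xi}+\Upsilon_{\ol}(A\xi)>0\quad\text{for all $\xi\ne0$ with }A\xi\in V.\tag{SOSC}
\end{equation}
It implies that $\ol$ is noncritical. Indeed, a solution $\xi$ of \eqref{crit} has $A\xi\in V$ by Lemmas \ref{lem-seq} and \ref{lem-RI}(a), and then $\ip{\xi}{H\xi}+\Upsilon_{\ol}(A\xi)=0$ by Lemma \ref{lem-DN}(a).

\section{Equivalent characterizations}\label{sec3}

We first prove two upper bounds and then a lower bound that matches the second. Comparing a perturbed multiplier with its projection onto $\Lambda$, as we do below, is a device used in \cite{MS}.

\begin{proposition}\label{upper}
Let $(\ox,\ol)\in\SK(0)$, let $\K$ be $C^2$-cone representable at $\oy=g(\ox)$, and suppose that \eqref{RI} holds and $\ol$ is noncritical.
\begin{itemize}
\item[(a)] If the sigma term is continuous at $\ol$, then $\SK$ is strongly calm at $(\ox,\ol)$.
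\item[(b)] In any case there is $\kappa>0$ such that, for all small $p=(a,b)$ and all $(x,\lambda)\in\SK(p)$ near $(\ox,\ol)$,
\begin{equation}\label{sqrt}
 \|x-\ox\|+\dist(\lambda,\Lambda)\le\kappa\Big(\|p\|+\sqrt{\|b\|\,\|\lambda-\ol\|}\Big).
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
By Lemma \ref{lem-RI}(c) it suffices to bound $\|x-\ox\|$. If either assertion fails, there are $p^k=(a^k,b^k)$ and $(x^k,\lambda^k)\in\SK(p^k)$ tending to $(\ox,\ol)$ such that $t_k:=\|x^k-\ox\|>0$ and $\|p^k\|=o(t_k)$. If (b) fails, we may require in addition that
\begin{equation}\label{caseb}
 \|b^k\|\,\|\lambda^k-\ol\|=o(t_k^2).
\end{equation}
We may assume that $(x^k-\ox)/t_k\to\xi$ with $\|\xi\|=1$. Define $w^k$ by
\begin{equation}\label{wk}
 t_kw^k:=g(x^k)-b^k-\oy=A(x^k-\ox)-b^k+O(t_k^2).
\end{equation}
Then $w^k\to w:=A\xi$. Take $\nu^k$ and $\mu\in P(\ol)$ from Lemma \ref{lem-seq}. By Lemma \ref{lem-RI}(a), $w\in V$.

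\medskip\noindent
{\bf Step 1: $0\in H\xi+A^*(Q_\mu w+N+\R\ol)$.} Expanding $\nabla_xL$ and using \eqref{expand}, we find
\[
 a^k=A^*(\lambda^k-\ol)+t_kH\xi+o(t_k)=A^*(\nu^k-\ol)+t_k(H\xi+A^*Q_\mu w)+o(t_k).
\]
Since $A^*U$ is a subspace and $a^k=o(t_k)$, the vector $-(H\xi+A^*Q_\mu w)$ belongs to $A^*U$. Now use Lemma \ref{lem-RI}(b).

\medskip\noindent
{\bf Step 2: $q_\mu(w)=\Upsilon_{\ol}(w)$.} Only ``$\ge$'' needs proof. Let $\widehat\lambda^k:=\Pi_\Lambda(\lambda^k)$, so that $\widehat\lambda^k\to\ol$. By Lemma \ref{lem-RI}(c) and \eqref{expand}, the vectors $\nu^k-\widehat\lambda^k\in U$ are $O(t_k)$. As $w\perp U$,
\begin{equation}\label{small}
 \ip{\nu^k-\widehat\lambda^k}{w^k}=\ip{\nu^k-\widehat\lambda^k}{w^k-w}=o(t_k).
\end{equation}
In case (a), inequality \eqref{key} gives $\Upsilon_{\ol}(w)=\lim_k\Upsilon_{\widehat\lambda^k}(w)\le q_\mu(w)$.

In case (b), we have $A^*(\widehat\lambda^k-\ol)=0$ and $\|\widehat\lambda^k-\ol\|\le\|\lambda^k-\ol\|$. Hence \eqref{wk} and \eqref{caseb} yield
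\[
 t_k|\ip{\widehat\lambda^k-\ol}{w^k}|\le\|\lambda^k-\ol\|\big(\|b^k\|+O(t_k^2)\big)=o(t_k^2).
\]
With \eqref{small} this gives $\ip{\nu^k-\ol}{w^k}=o(t_k)$. Applying \eqref{key} to the constant sequence $\ol$, we again obtain $\Upsilon_{\ol}(w)\le q_\mu(w)$.

\medskip
By the two steps and Lemma \ref{lem-DN}(b), $\xi$ solves \eqref{crit}. This contradicts noncriticality.
\end{proof}

\begin{proposition}\label{lower}
Let $\K$ be $C^2$-cone representable at $\oy$ and let $\ol\in N$.
\begin{itemize}
\item[(a)] Suppose that the sigma term is not continuous at $\ol$. Then there are $e,w\in\mathbb{Y}$ and $h\ge0$ for which the program
\begin{equation}\label{test}
 \min_{(\tau,z)\in\R^2}\big\{\tau-\tfrac12hz^2:\ \oy+\tau e+zw\in\K\big\}
\end{equation}
has the following properties.
\begin{itemize}
\item[(i)] The pair $(\ox,\ol)$ with $\ox=0$ is a KKT point satisfying \eqref{RI} and \eqref{SOSC}. If $\K$ has nonempty interior, Slater's condition holds as well.
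\item[(ii)] For every $\varepsilon>0$ there is $C>0$ such that, for each small $t>0$, one has $((0,t),\lambda)\in\SK(0,b)$ for some $\lambda\in\mathbb{B}_\varepsilon(\ol)$ and some $b$ with $\|b\|\le Ct^2$.
\end{itemize}
\item[(b)] Suppose that $w\in V$ and $\Upsilon_{\ol}(w)>0$. Suppose also that there are $\lambda\in N$ arbitrarily close to $\ol$, each of which admits points $y_t\in\K$ with
\begin{equation}\label{flat}
 y_t=\oy+tw+O(t^2)\ \text{ as }t\downarrow0,\qquad\ip{\lambda}{y_t-\oy}=0.
\end{equation}
Then (i) and (ii) hold with $h=0$ and a suitable $e$.
\end{itemize}
\end{proposition}
\begin{proof}
In case (a), upper semicontinuity allows us to choose $w\in V$ and $h$ with
\[
 0\le\liminf_{N\ni\lambda\to\ol}\Upsilon_\lambda(w)<h<\Upsilon_{\ol}(w).
\]
In case (b), take $h=0$. In both cases $\Upsilon_{\ol}(w)>0$, so $\ip{\ol}{\cdot}$ is not constant on $\K$. Thus $\ip{\ol}{y^0-\oy}<0$ for $y^0\in\ri\K$. Let $e$ be the positive multiple of $y^0-\oy$ with $\ip{\ol}{e}=-1$. For the program \eqref{test},
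\begin{equation}\label{gradtest}
 \nabla_xL=\big(1+\ip{\lambda}{e},\ \ip{\lambda}{w}-hz\big),\qquad\Lambda=\{\lambda\in N\ |\ \ip{\lambda}{e}=-1\}.
\end{equation}
When $\ip{\lambda}{e}<0$, write $\lambda^\sharp:=-\lambda/\ip{\lambda}{e}$. Fix $\lambda^0\in\ri N$. Then $(\ol+\lambda^0)^\sharp\in\Lambda\cap\ri N$, which gives \eqref{RI}. We have $\tau e+zw\in V$ only when $\tau=0$, so \eqref{SOSC} amounts to $\Upsilon_{\ol}(w)>h$. Finally, $y^0$ lies in the range of the constraint map. This proves (i).

In case (b), condition \eqref{flat} implies $\lambda\in\NK(y_t)$. By \eqref{gradtest}, $((0,t),\lambda^\sharp)\in\SK(0,b)$ for $b=\oy+tw-y_t=O(t^2)$, and (ii) follows. It remains to prove (ii) in case (a). Fix $\varepsilon>0$.

\medskip\noindent
{\bf Step 1: a segment on which the sigma term crosses $h$.} For $\lambda\in N$ and $s>0$, we have $\lambda+s\lambda^0\in\ri N$, and Lemma \ref{lem-sigma} gives $\Upsilon_{\lambda+s\lambda^0}(w)\ge\Upsilon_\lambda(w)$. By upper semicontinuity the left side tends to the right side as $s\downarrow0$. Apply this to $\ol$ and to a sequence realizing the lower limit above, and then normalize by $\sharp$. We obtain $\nu^\pm\in\Lambda\cap\ri N\cap\mathbb{B}_{\varepsilon/2}(\ol)$ with
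\[
 \Upsilon_{\nu^-}(w)<h<\Upsilon_{\nu^+}(w).
\]
Let $I$ be the segment joining them. By compactness there is $\delta>0$ such that $\nu+u\in N$ for all $\nu\in I$ and all $u\in U$ with $\|u\|\le\delta$.

\medskip\noindent
{\bf Step 2: a continuous family of normals.} For $\nu\in I$ and small $t>0$, set
\[
 y:=\Pi_\K(\oy+tw+t\nu),\qquad d:=y-\oy-tw,\qquad\lambda_t(\nu):=\nu-d/t\in\NK(y).
\]
These depend continuously on $\nu$. We claim that $d=O(t^2)$ uniformly on $I$.

Since $\Pi_\K(\oy+t\nu)=\oy$, we have $\|y-\oy\|\le t\|w\|$, so $\lambda_t(\nu)$ is bounded. By \eqref{calmN},
\[
 \|\Pi_Vd\|=t\|\Pi_V\lambda_t(\nu)\|\le t\,\dist(\lambda_t(\nu),N)=O(t^2).
\]
Since $\TK^2(\oy,w)\ne\emptyset$, there are points $\widetilde y=\oy+tw+O(t^2)$ in $\K$. The choice of $\delta$ gives $-\ip{\nu}{d}=-\ip{\nu}{y-\oy}\ge\delta\|\Pi_Ud\|$. Therefore
\[
 0\ge\ip{\lambda_t(\nu)}{\widetilde y-y}=-\ip{\nu}{d}+\|d\|^2/t+O(t^2)\ge\delta\|\Pi_Ud\|+O(t^2),
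\]
which proves the claim.

\medskip\noindent
{\bf Step 3: exact stationarity.} For fixed $\nu\in I$, Step 2 shows that $(\lambda_t(\nu)-\nu)/t$ is bounded as $t\downarrow0$, and that its cluster points lie in $D\NK(\oy|\nu)(w)$. Since $\ip{\nu}{w}=0$ and $\ip{\nu}{e}=-1$, Lemma \ref{lem-DN}(a) gives
\[
 \ip{\lambda_t(\nu)^\sharp}{w}/t\to\Upsilon_\nu(w).
\]
So, for small $t$, the continuous function $\nu\mapsto\ip{\lambda_t(\nu)^\sharp}{w}-ht$ is negative at $\nu^-$ and positive at $\nu^+$. It vanishes at some $\nu_t\in I$. By \eqref{gradtest}, the vector $\lambda:=\lambda_t(\nu_t)^\sharp$ satisfies $((0,t),\lambda)\in\SK(0,-d)$. As $\lambda=\nu_t+O(t)$ and $d=O(t^2)$, this proves (ii).
\end{proof}

\begin{theorem}\label{main}
Let $\K$ be $C^2$-cone representable at $\oy$ and let $\ol\in\NK(\oy)$. The following are equivalent.
\begin{itemize}
\item[(a)] The sigma term is continuous at $\ol$.
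\item[(b)] Property \ref{P} holds at $(\oy,\ol)$.
\item[(c)] For every program of the form \eqref{test} in which $(0,\ol)$ is a KKT point satisfying \eqref{RI} and \eqref{SOSC}, there are $\gamma>1/2$ and $\kappa>0$ such that $\|x\|\le\kappa\|b\|^\gamma$ for all small $b$ and all $(x,\lambda)\in\SK(0,b)$ near $(0,\ol)$.
\end{itemize}
\end{theorem}
\begin{proof}
Proposition \ref{upper}(a) gives (a)$\Rightarrow$(b). Since \eqref{SOSC} implies noncriticality, (b)$\Rightarrow$(c) with $\gamma=1$. If (a) fails, Proposition \ref{lower}(a) provides, in any neighborhood of $(0,\ol)$, KKT points with $\|x\|=t$ and $\|b\|=O(t^2)$. This rules out (c).
\end{proof}

The program in Proposition \ref{lower}(a) violates second-order sufficiency at some multipliers near $\ol$. One might hope to recover strong calmness by imposing it on all of $\Lambda$. The next result shows exactly what this gains.

\begin{proposition}\label{allmult}
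\begin{itemize}
\item[(a)] In the setting of Proposition \ref{upper}, suppose that all multipliers near $\ol$ are noncritical. Then $\|x-\ox\|+\dist(\lambda,\Lambda)=o(\|p\|^{1/2})$ as $p\to0$, uniformly over $(x,\lambda)\in\SK(p)$ in a neighborhood of $(\ox,\ol)$.
\item[(b)] Let $\omega$ be a positive function with $\omega(s)=o(\sqrt s)$ as $s\downarrow0$. There are a set $\K\subseteq\R^4$ that is $C^2$-cone representable at $0$, and linear maps $f,g$ on $\R^2$, with the following properties. Slater's condition holds, \eqref{RI} holds at $\ox=0$, and \eqref{SOSC} holds at every multiplier. Nevertheless $\|x\|/\omega(\|p\|)\to\infty$ along a family of points $(x,\lambda)\in\SK(p)$ with $p\to0$ that converges to some $(0,\ol)\in\SK(0)$.
\end{itemize}
\end{proposition}
\begin{proof}
{\bf(a)} Let $p^k\to0$, and let $(x^k,\lambda^k)\in\SK(p^k)$ lie in a small closed ball around $(\ox,\ol)$. By \eqref{sqrt}, $x^k\to\ox$, and every subsequence has a further subsequence along which $\lambda^k$ tends to a noncritical $\lambda^*\in\Lambda$. Along it, \eqref{sqrt} applied at $(\ox,\lambda^*)$ gives the assertion.

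\medskip\noindent
{\bf(b)} Let $\rho\!:[0,\pi]\to[0,1]$ be continuous and nondecreasing, and let it vanish only at $0$. Let $\K$ consist of all $(\tau,u_1,u_2,z)$ such that
\begin{equation}\label{Krho}
 \tau\ge u_1+z^2,\qquad\tau\ge u_1\cos\vartheta+u_2\sin\vartheta+\rho(|\vartheta|)z^2\quad\forall\vartheta\in[-\pi,\pi].
\end{equation}
Take $\Xi(\tau,u_1,u_2,z)=(\tau,u_1,u_2,z^2)$, and let $D^\circ$ be the convex cone generated by $(-1,1,0,1)$ and the vectors $(-1,\cos\vartheta,\sin\vartheta,\rho(|\vartheta|))$. The generators form a compact set with first coordinate $-1$. So this cone is closed, and Definition \ref{def-rep} is satisfied at $\oy=0$.

Let $f(\tau,z)=\tau$ and $g(\tau,z)=(\tau,0,0,z)$. Then $N=\{(-s,v,0)\ |\ v\in\R^2,\ \|v\|\le s\}$, the space $V$ is spanned by $w=(0,0,0,1)$, and $\Lambda=\{(-1,v,0)\ |\ \|v\|\le1\}$. Slater's condition and \eqref{RI} are clear. By Lemma \ref{lem-sigma}, $\Upsilon_\lambda(w)\ge2$ when $v=(1,0)$, and $\Upsilon_\lambda(w)\ge2\rho(|\vartheta|)$ when $v=(\cos\vartheta,\sin\vartheta)$. It is thus positive on the circle and, by concavity, on the disc. Hence \eqref{SOSC} holds at every multiplier.

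For $0<\theta<\pi/2$ put
\[
 \sigma:=\sin(\theta/2),\qquad\epsilon:=\sigma^2\rho(2\theta)^2,\qquad z:=\sigma\sqrt\epsilon,\qquad u:=\epsilon(\cos\theta,\sin\theta).
\]
Let $\tau$ be the least number with $(\tau,u,z)\in\K$. Then $\epsilon\le\tau\le\epsilon+z^2$, and $\epsilon\cos\theta+z^2<\epsilon$. Consequently the first constraint in \eqref{Krho} is inactive, and so is every constraint with $\cos(\vartheta-\theta)\le\cos\theta$. Some constraint with $0<\vartheta<2\theta$ is therefore active. Its gradient
\[
 \lambda:=\big(-1,\cos\vartheta,\sin\vartheta,2\rho(\vartheta)z\big)
\]
is normal to $\K$ at $(\tau,u,z)$. So $x=(\tau,z)$ satisfies $(x,\lambda)\in\SK(p)$ for $a=(0,2\rho(\vartheta)z)$ and $b=-(0,u,0)$. Here $\epsilon\le\|p\|\le3\epsilon$, whence $\|x\|\ge\sigma\sqrt{\|p\|/3}$. As $\theta\downarrow0$, we have $x\to0$ and $\lambda\to\ol:=(-1,1,0,0)$.

Finally, choose $\rho$ so small that $\omega(s)\le\theta^2\sqrt s$ whenever $0<s\le3\rho(2\theta)^2$. This is possible because it only asks $\rho$ to stay below a positive nondecreasing function. Then $\|x\|/\omega(\|p\|)\ge\sigma/(\sqrt3\,\theta^2)\to\infty$.
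\end{proof}

\begin{remark}
For $\rho(\theta)=(1-\cos\theta)/2$, the second group of constraints in \eqref{Krho} says that
\[
 \begin{pmatrix}\tau-u_1&u_2&0\\u_2&\tau+u_1&z\\0&z&1\end{pmatrix}\succeq0,
\]
so $\K$ is a spectrahedron. In this case $z$ has order $\theta^4$ and $\|p\|$ has order $\theta^6$. Thus an error of order $\|p\|^{2/3}$ occurs in a linear program over a spectrahedron that satisfies Slater's condition, \eqref{RI}, and \eqref{SOSC} at every multiplier.
\end{remark}

\section{Continuity of the sigma term}\label{sec4}

We now apply Theorem \ref{main} to specific sets. We say that $\K$ has Property \ref{P} \emph{everywhere} if it has it at every pair $(\oy,\ol)$ with $\ol\in\NK(\oy)$.

We begin with what the normal cone alone can decide. Call a closed convex cone $N$ \emph{conical} at $\ol\in N$ if there is $\varepsilon>0$ such that $2\lambda-\ol\in N$ for all $\lambda\in N\cap\mathbb{B}_\varepsilon(\ol)$. This holds if $N$ is polyhedral or $\ol\in\ri N$. The role of this notion in the continuity of concave functions is known from the theorem of Gale, Klee and Rockafellar \cite{GKR} and its converse \cite{Ernst}.

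\begin{proposition}\label{conical}
\begin{itemize}
\item[(a)] If $\K$ is $C^2$-cone representable at $\oy$ and $\NK(\oy)$ is conical at $\ol$, then Property \ref{P} holds at $(\oy,\ol)$.
\item[(b)] Let $C$ be a closed convex cone such that $C^\circ$ is not conical at $\ol\in C^\circ$. Then
\[
 \K:=\{(u,z)\in C\times\R\ |\ \ip{\ol}{u}+z^2\le0\}
\]
is $C^2$-cone representable at $0$ and has normal cone $C^\circ\times\{0\}$ there, but Property \ref{P} fails at $(0,(\ol,0))$.
\end{itemize}
\end{proposition}
\begin{proof}
{\bf(a)} If $\lambda\in N$ and $\|\lambda-\ol\|\le2^{-j}\varepsilon$, then $j$ applications of the definition give $\ol+2^j(\lambda-\ol)\in N$. By concavity and nonnegativity, $\Upsilon_\lambda(w)\ge(1-2^{-j})\Upsilon_{\ol}(w)$. Together with upper semicontinuity, this gives continuity at $\ol$.

\medskip\noindent
{\bf(b)} Take $\Xi(u,z)=(u,\ip{\ol}{u}+z^2)$ and $D=C\times\R_-$, so that $B^*(\nu,s)=(\nu+s\ol,0)$. The hypothesis forces $-\ol\notin C^\circ$, which gives the constraint qualification. Thus $N=C^\circ\times\{0\}$, and for $w=(0,1)$,
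\[
 \Upsilon_{(\lambda,0)}(w)=2\max\{s\ge0\ |\ \lambda-s\ol\in C^\circ\}.
\]
This equals $2$ at $\lambda=\ol$ and is less than $1$ whenever $2\lambda-\ol\notin C^\circ$. So it is discontinuous at $\ol$.
\end{proof}

\begin{corollary}
Property \ref{P} holds everywhere if $\K$ is $C^2$-cone representable at each of its points and $\dim\mathbb{Y}\le3$, or if $\K$ is defined by a strictly feasible linear matrix inequality of order at most three. Neither bound can be raised to four.
\end{corollary}
\begin{proof}
If $\dim U\le2$, then $N$ is polyhedral and Proposition \ref{conical}(a) applies. So let $\dim U\ge3$. In the first case $V=\{0\}$, and continuity is trivial. In the second case use the Schur complement representation. If the matrix vanishes at $\oy$, then $\Xi$ is affine and $\Upsilon=0$. Otherwise its kernel has dimension at most two, so $\dim\mathbb{Z}\le3$. Then $B^*$ is injective and $\Upsilon_\lambda$ is linear in $\lambda$.

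For the last assertion, apply Proposition \ref{conical}(b) with $C=\mathbb{S}^2_+$ and $\ol=-e_1e_1^\top$. This is allowed because $2vv^\top-e_1e_1^\top\not\succeq0$ for $v=(1,\theta)$ with $\theta\ne0$. The resulting set $\{(X,z)\ |\ X\succeq0,\ X_{11}\ge z^2\}$ is defined by a strictly feasible linear matrix inequality with two blocks of order two.
\end{proof}

We turn to two families of matrix cones. Let $\oY=FF^\top$, where $F$ has full column rank. The bilinear form of a symmetric matrix $W$ vanishes on $\ker\oY$ if and only if $W=FG^\top+GF^\top$ for some $G$. For any such $G$, the identity $F^\top\oY^\dagger F=I$ gives
\begin{equation}\label{GG}
 \ip{S}{W\oY^\dagger W}=\ip{S}{GG^\top}\quad\text{for all }S\in\mathbb{S}^n\text{ with }S\oY=0.
\end{equation}

For a graph $\Gamma$ on $\{1,\dots,n\}$, let $\mathbb{S}_\Gamma$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $\Gamma$. Let $\pi$ be the orthogonal projection onto $\mathbb{S}_\Gamma$, and let $\K_\Gamma:=\mathbb{S}^n_+\cap\mathbb{S}_\Gamma$, regarded as a subset of $\mathbb{Y}=\mathbb{S}_\Gamma$. Recall that $\Gamma$ is a \emph{block graph} if all its maximal 2-connected subgraphs are complete. We do not require $\Gamma$ to be connected.

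\begin{theorem}\label{sparse}
The cone $\K_\Gamma$ has Property \ref{P} everywhere if and only if $\Gamma$ is a block graph. For every other graph there is a program \eqref{test} over $\K_\Gamma$, with $h=0$, that has properties (i) and (ii) of Proposition \ref{lower}.
\end{theorem}
\begin{proof}
The cone contains the identity, so it is representable at each $\oY\in\K_\Gamma$. By \eqref{schur}, $N=\{-\pi(S)\ |\ S\succeq0,\ S\oY=0\}$, and $V$ consists of the matrices $W=FG^\top+GF^\top$ in $\mathbb{S}_\Gamma$. For $-Z\in N$, Lemma \ref{lem-sigma} and \eqref{GG} give
\begin{equation}\label{completion}
 \Upsilon_{-Z}(W)=2\max\big\{\ip{S}{GG^\top}\ |\ S\succeq0,\ \pi(S)=Z\big\}.
\end{equation}
The condition $S\oY=0$ is automatic here, since $\ip{S}{\oY}=\ip{Z}{\oY}=0$.

\medskip\noindent
``$\Longrightarrow$''. Suppose that $\Gamma$ is not a block graph. An incomplete maximal 2-connected subgraph contains nonadjacent vertices $i,j$ with a common neighbor $c$. It also contains a path $i=i_0,i_1,\dots,i_m=j$ that avoids $c$. Put
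\[
 \oY:=e_ce_c^\top,\quad d:=e_i+e_j,\quad W:=e_cd^\top+de_c^\top\in V,\quad s_\theta:=e_i-e_j+\theta\sum_{0<l<m}e_{i_l},
\]
and $Z_\theta:=\pi(s_\theta s_\theta^\top)\in-N$. Since $ij$ is not an edge, $Z_0=\pi(dd^\top)$. So \eqref{completion} gives $\Upsilon_{-Z_0}(W)\ge8$.

For $\theta>0$ and $1\le l\le m$, choose $r_l\ne0$ supported on $\{i_{l-1},i_l\}$ and orthogonal to $s_\theta$. Both of these entries of $r_l$ are nonzero, so $r_1,\dots,r_m$ are linearly independent. They span all vectors supported on the path and orthogonal to $s_\theta$, and $d$ is one of those. Hence a large multiple $R$ of $\sum_lr_lr_l^\top\in\mathbb{S}_\Gamma$ satisfies $R\succeq dd^\top$. Then
\[
 Y_t:=\oY+tW+t^2R\succeq(e_c+td)(e_c+td)^\top
\]
lies in $\K_\Gamma$, and $\ip{Z_\theta}{Y_t}=s_\theta^\top Y_ts_\theta=0$ for all $t$. Thus \eqref{flat} holds for $\lambda=-Z_\theta$, and Proposition \ref{lower}(b) applies at $\ol=-Z_0$.

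\medskip\noindent
``$\Longleftarrow$''. Let $\Gamma$ be a block graph. We prove by induction on $n$ that \eqref{completion} is continuous in $Z\in-N$, for all $\oY$ and $W\in V$. The first case below includes graphs without cut vertices, and so starts the induction.

\medskip\noindent
{\bf Case 1: every vector in $\ker\oY$ vanishes at every cut vertex.} Then $Z$ and all its completions $S$ in \eqref{completion} have zero rows and columns at the cut vertices, and we delete these. The remaining vertices form disjoint cliques with no edges between them, so $Z$ is block diagonal and positive semidefinite.

The completions of $Z$ are exactly the matrices $Z^{1/2}RZ^{1/2}$, where $R\succeq0$ has identity diagonal blocks. Indeed, these are completions, and any completion $S$ satisfies $\ker Z\subseteq\ker S$ and arises from
\[
 R=(Z^{1/2})^\dagger S(Z^{1/2})^\dagger+I-ZZ^\dagger.
\]
Thus \eqref{completion} is the maximum of a continuous function of $(Z,R)$ over a fixed compact set of matrices $R$. It is therefore continuous in $Z$.

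\medskip\noindent
{\bf Case 2: $u_c\ne0$ for some $u\in\ker\oY$ and some cut vertex $c$.} Write the vertex set as $I_1\cup I_2$, where $I_1\cap I_2=\{c\}$, both sets have fewer than $n$ elements, and no edge joins $I_1\setminus\{c\}$ to $I_2\setminus\{c\}$. The induced graphs $\Gamma_1$ and $\Gamma_2$ are block graphs. The rows of $F$ indexed by $I_1\setminus\{c\}$ are orthogonal to those indexed by $I_2\setminus\{c\}$. After an orthogonal change of basis we thus have $F=[F_1\ F_2]$, where $F_l$ has zero rows outside $I_l$. Then $Y_l:=F_lF_l^\top$ is an element of $\K_{\Gamma_l}$.

Split $W=W_1+W_2$ with $W_l$ supported on $I_l\times I_l$. Since $u_c\ne0$, we can divide the $(c,c)$ entry so that $u^\top W_1u=0$, and then $u^\top W_2u=0$ as well. The kernel of $Y_1$ in $\R^{I_1}$ is spanned by the restriction of $u$ and by kernel vectors $v$ with $v_c=0$. Extended by zero, such a $v$ lies in $\ker\oY$ and satisfies $W_1v=Wv$. It follows that the form of $W_1$ vanishes on $\ker Y_1$, and likewise for $W_2$ and $Y_2$.

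Hence $W_l=F_lG_l^\top+G_lF_l^\top$, where $G_l$ has zero rows outside $I_l$, and we may take $G=[G_1\ G_2]$. The objective in \eqref{completion} is now the sum of two terms, which depend only on the principal submatrices of $S$ on $I_1$ and on $I_2$. Any two positive semidefinite matrices on $I_1$ and $I_2$ with the same $(c,c)$ entry have a common positive semidefinite extension: rotate their Gram vectors so that the two vectors indexed by $c$ coincide. So \eqref{completion} is the sum of the sigma terms of $\K_{\Gamma_1}$ and $\K_{\Gamma_2}$, evaluated at the restrictions of $-Z$. Both are continuous by induction.
\end{proof}

\begin{theorem}\label{dnn}
The doubly nonnegative cone $\mathcal{D}_n:=\{Y\in\mathbb{S}^n\ |\ Y\succeq0,\ Y\ge0\}$ has Property \ref{P} everywhere if and only if $n\le5$. For every $n\ge6$ there is a program \eqref{test} over $\mathcal{D}_n$, with $h=0$, that has properties (i) and (ii) of Proposition \ref{lower}.
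\end{theorem}
\begin{proof}
At $\oY\in\mathcal{D}_n$, let $\Xi$ consist of $\Xi_0$ and the entries that vanish at $\oY$. The constraint qualification holds because some positive definite matrix has positive entries. The space $V$ consists of the matrices $W=FG^\top+GF^\top$ that vanish wherever $\oY$ does. Call $(S,M)$ a \emph{splitting} of $Z$ if
\[
 Z=S+M,\qquad S\succeq0,\quad S\oY=0,\qquad M\ge0,\quad M\circ\oY=0.
\]
Then $-Z\in N$ if and only if $Z$ has a splitting. By Lemma \ref{lem-sigma}, $\Upsilon_{-Z}(W)$ is the maximum of $2\ip{S}{W\oY^\dagger W}$ over the splittings of $Z$.

\medskip\noindent
``$\Longrightarrow$''. It suffices to give the construction for $n=6$, since it can be padded with zero rows and columns. For $\theta>0$ and $t\ge0$, let
\[
 F_t:=\begin{pmatrix}1&0&t&t\\1+2t^2&0&0&0\\0&1&t&-t\\0&1&0&0\\1&1&1&0\\2t^2/\theta&0&0&-2t/\theta\end{pmatrix},\qquad Y_t:=F_tF_t^\top,\qquad\oY:=Y_0.
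\]
The rows of $F_t$ have nonnegative inner products, so $Y_t\in\mathcal{D}_6$. The matrix $\oY$ does not depend on $\theta$, and
\[
 Y_t=\oY+tW+O(t^2),\qquad W:=e_5d^\top+de_5^\top,\qquad d:=e_1+e_3.
\]
Let $F$ consist of the first three columns of $F_0$, and let $G:=[0\ 0\ d]$. Then $W=FG^\top+GF^\top\in V$ and $GG^\top=dd^\top$.

Put $u:=e_1-e_2$, $v:=e_3-e_4$ and $s_\theta:=u-v+\theta e_6$. Let $J\in\mathbb{S}^6$ have ones in the positions $\{1,2\}\times\{3,4\}$ and their transposes, and zeros elsewhere. Set
\[
 Z_\theta:=s_\theta s_\theta^\top+2J.
\]
We have $F_t^\top s_\theta=0$, and rows $1,2$ of $F_t$ are orthogonal to rows $3,4$. Hence $-Z_\theta\in N$ and $\ip{Z_\theta}{Y_t}=0$ for all $t$, which is \eqref{flat}. On the other hand, $Z_0$ has the splitting
\[
 S=(u+v)(u+v)^\top,\qquad M=2J-2(uv^\top+vu^\top),
\]
so $\Upsilon_{-Z_0}(W)\ge2(d^\top(u+v))^2=8$ by \eqref{GG}. Proposition \ref{lower}(b) now applies at $\ol=-Z_0$.

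\medskip\noindent
``$\Longleftarrow$''. Let $n\le5$, $\oY\in\mathcal{D}_n$ and $W\in V$. Splittings of a convergent sequence in $-N$ are bounded, and their cluster points split the limit. So it suffices to show that $\Upsilon_{-(S+M)}(W)$ is a continuous function of the splitting $(S,M)$. Two splittings of the same matrix differ by $(E,-E)$, where $E$ belongs to
\[
 \mathcal{E}:=\{E\in\mathbb{S}^n\ |\ E\oY=0,\ E\circ\oY=0\}.
\]
In particular we are done if
\begin{equation}\label{orth}
 \ip{E}{W\oY^\dagger W}=0\quad\forall E\in\mathcal{E},
\end{equation}
since the function is then $2\ip{S}{W\oY^\dagger W}$. Consider the graph whose edges are the positive off-diagonal entries of $\oY$.

\medskip\noindent
{\bf Case 1: every component has at most four vertices.} The matrices $\oY$, $W$ and $W\oY^\dagger W$ are block diagonal with respect to the components. Let $Y'$ be one block of $\oY$, and let $E'$ be the corresponding block of some $E\in\mathcal{E}$. If $Y'$ is the zero matrix of order one, the corresponding block of $W$ vanishes and contributes nothing to \eqref{orth}.

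Otherwise $Y'$ has positive diagonal, so $E'$ has zero diagonal, and we claim that $E'=0$. Since $E'Y'=0$ and $Y'\ge0$, each nonzero row of $E'$ has entries of both signs. Thus every nonisolated vertex in the graph of $E'$ meets a positive edge and a negative edge. That graph lies in the complement of a connected graph on at most four vertices, so it has at most three edges. If it has any, it must be a triangle. But two edges of a triangle have the same sign, which is impossible at their common vertex. Hence $E'=0$, and \eqref{orth} holds.

\medskip
In the remaining cases $n=5$ and the graph is connected, so $\oY$ has positive diagonal. We may assume that $\mathcal{E}$ contains some $E\ne0$. Then $\oY$ has a zero entry, so its rank is at least two. Also $E$ has zero diagonal and hence rank at least two, so $\oY$ has rank at most three.

\medskip\noindent
{\bf Case 2: $\oY$ has rank two.} Choose coordinates in which two orthogonal rows of $F$ lie on the positive axes of $\R^2$. All rows then lie in the nonnegative quadrant. Let $(\alpha_i,0)$, $i\in I_1$, and $(0,\beta_j)$, $j\in I_2$, be the rows on the axes. The zero entries of $\oY$ are exactly those in $I_1\times I_2$ and their transposes.

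For $(i,j)\in I_1\times I_2$ we have $0=W_{ij}=\alpha_iG_{j1}+\beta_jG_{i2}$. So there is one number $\gamma$ with $G_{i2}=\gamma\alpha_i$ and $G_{j1}=-\gamma\beta_j$ for all such $i$ and $j$. Therefore
\[
 (GG^\top)_{ij}=\gamma(\alpha_iG_{j2}-\beta_jG_{i1}).
\]
For $E\in\mathcal{E}$, the equation $EF=0$ gives $\sum_{i\in I_1}E_{ij}\alpha_i=0$ and $\sum_{j\in I_2}E_{ij}\beta_j=0$. Hence $\ip{E}{GG^\top}=0$, and \eqref{orth} follows from \eqref{GG}.

\medskip\noindent
{\bf Case 3: $\oY$ has rank three.} Fix $0\ne E\in\mathcal{E}$. It has trace zero and its range is the plane $\ker\oY$, so $E=uv^\top+vu^\top$ for a basis $u,v$ of that plane. As $E$ has zero diagonal, $u$ and $v$ have disjoint supports. Every symmetric $S$ with $S\oY=0$ is uniquely of the form $\sigma_1uu^\top+\sigma_2vv^\top+\sigma_0E$, and it has zero diagonal only if $\sigma_1=\sigma_2=0$. Thus $\mathcal{E}=\R E$.

The splittings of $S+M$ are therefore the pairs $(S+sE,M-sE)$ with
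\[
 |\sigma_0+s|\le\sqrt{\sigma_1\sigma_2},\qquad sE_{ij}\le M_{ij}\ \text{ whenever }E_{ij}\ne0.
\]
These values of $s$ form a compact interval containing $0$. Its endpoints are a maximum and a minimum of finitely many continuous functions of $(S,M)$. The objective is affine in $s$, so its maximum over this interval is continuous in $(S,M)$.
\end{proof}

\begin{remark}
The positive parts of the two theorems are not covered by the reducible theory, where the sigma term is additive in $\lambda$. If $\Gamma$ contains an induced path $i,c,j$, take $\oY$ and $W$ as in the first half of the proof of Theorem \ref{sparse}. Then \eqref{completion} equals $2$ at $Z=e_ie_i^\top$ and at $Z=e_je_j^\top$, and $8$ at their sum. For $\mathcal{D}_5$, delete the last row and column in the construction for $\mathcal{D}_6$. Each of $s_0s_0^\top$ and $2J$ then has a single splitting and sigma term $0$, while the sigma term of their sum is at least $8$. So these cones are not $C^2$-cone reducible.
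\end{remark}

\section{Conclusions}

Within the class of $C^2$-cone representable sets, continuity of the sigma term in the multiplier is the exact substitute for cone reducibility in the relative interior theorem of \cite{LP,MS}. Where it fails, the best exponent valid for all programs satisfying \eqref{RI} at a noncritical multiplier drops from $1$ to $1/2$. This happens with linear data over the doubly nonnegative cones of order at least six and over the sparse positive semidefinite cones whose pattern is not a block graph. For all other cones in these two families, the Lipschitz estimate holds.

\bigskip\noindent
{\bf\large Appendix}

\medskip\noindent
{\bf Proof of Lemma \ref{lem-DN}: (a)} Apply Lemma \ref{lem-seq} to sequences with $\lambda^k=\lambda+t_k\eta+o(t_k)$. By \eqref{expand}, $(\nu^k-\lambda)/t_k\to\eta-Q_\mu w$. This limit lies in $U$, so $\ip{\eta}{w}=q_\mu(w)$. Inequality \eqref{key} with $\widehat\lambda^k=\lambda$ then gives $\Upsilon_\lambda(w)\le q_\mu(w)$, and equality holds because $\mu\in P(\lambda)$.

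\medskip\noindent
{\bf(b)} Let $\eta=Q_\mu w+\nu$, where $\nu=B^*\mu'+\beta\lambda$ with $\mu'\in D^\circ$ and $\beta\in\R$. Choose $\gamma>0$ with $\gamma\|Q_\mu\|\le1$, and define $y_t$ and $w_t$ by
\[
 y_t=\oy+tw_t:=\Pi_\K\big(\oy+tw+\gamma(\lambda+t\eta)\big).
\]
Since $\Pi_\K(\oy+\gamma\lambda)=\oy$, the vectors $w_t$ are bounded. Moreover
\[
 \lambda_t:=\lambda+t\eta+t(w-w_t)/\gamma\in\NK(y_t),
\]
so it suffices to show that $w_t\to w$ as $t\downarrow0$.

For small $t$, the vector $\mu_t:=(1+t\beta)\mu+t\mu'$ lies in $D^\circ$ and satisfies $B^*\mu_t=\lambda+t\nu$. Hence
\[
 0\ge\ip{\mu_t}{\Xi(y_t)}=t\ip{\lambda+t\nu}{w_t}+\tfrac12t^2q_\mu(w_t)+o(t^2).
\]
Given $\epsilon>0$, choose $r\in\TK^2(\oy,w)$ with $-\ip{\lambda}{r}\le q_\mu(w)+\epsilon$, and points $\widetilde y_t=\oy+tw+\frac12t^2r+o(t^2)$ in $\K$. Using the last display and $\ip{\lambda+t\nu}{w}=0$, we obtain
\begin{align*}
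 0\ge t^{-2}\ip{\lambda_t}{\widetilde y_t-y_t}
 &\ge\tfrac12\big[q_\mu(w_t)-q_\mu(w)-\epsilon\big]+\ip{Q_\mu w}{w-w_t}+\tfrac1\gamma\|w_t-w\|^2+o(1)\\
 &=\tfrac12q_\mu(w_t-w)+\tfrac1\gamma\|w_t-w\|^2-\tfrac\epsilon2+o(1)\\
 &\ge\tfrac1{2\gamma}\|w_t-w\|^2-\tfrac\epsilon2+o(1).
\end{align*}
Since $w_t$ does not depend on $\epsilon$, it follows that $w_t\to w$.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BBL} H. H. Bauschke, J. M. Borwein and W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, \emph{Math. Program.} 86 (1999), 135--160.

\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem{CLST} Y. Cui, L. Liang, D. F. Sun and K.-C. Toh, On degenerate doubly nonnegative projection problems, arXiv:2009.11272.

\bibitem{CST} Y. Cui, D. F. Sun and K.-C. Toh, On the asymptotic superlinear convergence of the augmented Lagrangian method for semidefinite programming with multiple solutions, preprint, 2016.

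\bibitem{Ernst} E. Ernst, A converse of the Gale--Klee--Rockafellar theorem: continuity of convex functions at the boundary of their domains, \emph{Proc. Amer. Math. Soc.} 141 (2013).

\bibitem{GKR} D. Gale, V. Klee and R. T. Rockafellar, Convex functions on convex polytopes, \emph{Proc. Amer. Math. Soc.} 19 (1968), 867--873.

\bibitem{GM} H. Gfrerer and B. S. Mordukhovich, Second-order variational analysis of parametric constraint and variational systems, \emph{SIAM J. Optim.} 29 (2019); arXiv:1711.07082.

\bibitem{HG} W. W. Hager and M. S. Gowda, Stability in the presence of degeneracy and error estimation, \emph{Math. Program.} 85 (1999), 181--192.

\bibitem{HS} N. T. V. Hang and M. E. Sarabi, Convergence of augmented Lagrangian methods for composite optimization problems, preprint, 2023.

\bibitem{IS} A. F. Izmailov and M. V. Solodov, Stabilized SQP revisited, \emph{Math. Program.} 133 (2012), 93--120.

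\bibitem{LP} Y. Liu and S. Pan, Strong calmness of perturbed KKT system for a class of conic programming with degenerate solutions, \emph{Optimization} 68 (2019), 1131--1156. Statement numbers refer to arXiv:1802.01277.

\bibitem{MMS} A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, Stability of KKT systems and superlinear convergence of the SQP method under parabolic regularity, arXiv:1910.06894.

\bibitem{MS} B. S. Mordukhovich and M. E. Sarabi, Criticality of Lagrange multipliers in variational systems, \emph{SIAM J. Optim.} 29 (2019); arXiv:1808.03802.

\bibitem{RW} R. T. Rockafellar and R. J-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{Sh} A. Shapiro, On a class of nonsmooth composite functions, \emph{Math. Oper. Res.} 28 (2003), 677--692.

\bibitem{ZZ} T. Zhang and L. Zhang, Critical multipliers in semidefinite programming, arXiv:1801.02218.

\bibitem{Joint} \emph{Joint error bounds and quadratic growth in nonlinear semidefinite programming}, arXiv:2612.26632.

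\bibitem{Meh} \emph{On error bounds and noncritical Lagrange multipliers}, arXiv:2610.11491, as cited in \cite{Joint}.

\end{thebibliography}
\end{document}
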